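# Sharp Cheeger Bounds on the Convergence Rate of Reversible Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Consider a reversible Markov process on a general state space with a strongly continuous semigroup. Let $c$ be its spectral gap, and let $k_t$ be the Cheeger constant of its time-$t$ kernel, normalized by $\mu(A)\mu(A^c)$. We prove that $k_t\le \operatorname{erf}\sqrt{ct}$ for every $t>0$, and we exhibit a diffusion that attains equality at all times. When the generator is unbounded, it follows that the constants $1/8$ and $1/2$ in Yuen's limit Cheeger bounds can both be replaced by $\pi/4$, which is optimal for both. We also prove, with no restriction on the generator, that the limit $t\to0$ in these bounds can be interchanged with the infimum over sets. This settles a problem left open by Yuen.

## 1 Introduction

Cheeger's inequality [4] bounds a spectral gap from below by an isoperimetric constant. Lawler and Sokal [7] proved versions of it for Markov chains and jump processes. Yuen [16] carried these over to general reversible Markov processes by applying them to the time-$t$ kernel and letting $t\to0$. The outcome is the pair of *limit Cheeger bounds* $c\ge k_0^2/8$ and $c\ge h_0^2/2$, recalled below.

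That argument treats the time-$t$ kernel as an arbitrary reversible kernel. We use the fact that it belongs to a semigroup. For every reversible process with a strongly continuous semigroup, we prove the following.

1. At each time $t>0$ we have $k_t\le\operatorname{erf}\sqrt{ct}$ (Theorem 2.1). No smaller function of $c$ and $t$ will do.
2. If the generator is unbounded, then $c\ge\frac{\pi}{4}k_0^2\ge\frac{\pi}{4}h_0^2$ (Theorem 3.6). The constant $\pi/4$ is optimal for both $k_0$ and $h_0$.
3. In the definitions of $k_0$ and $h_0$, the limit and the infimum over sets can be interchanged (Theorem 3.7). These statements are the $k$-condition and the $h$-condition of [16].

A bounded generator describes a jump process with bounded rates, which is the setting of [7]. Statements 1 and 3 cover that case. The bound on $k_0$ in statement 2 can fail there, and we do not improve the limit bounds in that case.

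The rest of this section fixes the notation and reviews earlier work. Section 2 proves the inequality at a fixed time, and Section 3 passes to the limit. Section 4 computes $k_0$ and $h_0$ for diffusions on manifolds and gives the examples showing optimality. Section 5 lists some open questions.

### 1.1 Basic Notations

Let $P^t(x,dy)$ be a Markov transition function on a measurable space $(S,\mathcal F)$ with measurable singletons, reversible with respect to a probability measure $\mu$. We keep the letter $\pi$ for the number. **Throughout, we assume that $P^t$ is strongly continuous on $L^2(\mu)$** and that some set satisfies $0<\mu(A)<1$. Infima over $A$ run over such sets, and "nonconstant" means not $\mu$-a.e. constant.

Thus $P^t=e^{-tL}$, where $L\ge0$ is self-adjoint. We call $L$ the generator. The probability measure $Q_t(dx,dy)=\mu(dx)P^t(x,dy)$ is symmetric. For complex-valued $g\in L^2(\mu)$, put

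$$\mathcal E_t(g)=\langle g,(I-P^t)g\rangle=\frac12\iint|g(x)-g(y)|^2\,Q_t(dx,dy). \tag{1}$$

By the spectral theorem, $\mathcal E_t(g)$ is nondecreasing in $t$, and $\mathcal E_t(g)/t$ increases to the Dirichlet form $\mathcal E(g)\in[0,\infty]$ as $t\downarrow0$. Hence $\mathcal E(\psi(f))\le\mathcal E(f)$ whenever $f$ is real and $\psi:\mathbb R\to\mathbb C$ is $1$-Lipschitz.

Write $\operatorname{Var}g=\|g-\int g\,d\mu\|_2^2$. The spectral gap is

$$c=\inf\operatorname{spec}(L|_{\mathbf 1^\perp})=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f}. \tag{2}$$

By truncation, it suffices to take bounded, real, nonconstant $f$. For $0<\mu(A)<1$, the function $P^1 1_A$ is of this kind and lies in $\operatorname{Dom}(L)$, so $c<\infty$. The spectral gap of $P^t$ is $1-e^{-ct}$. Therefore $c$ is the geometric constant of [16, (22)], and it is the best rate in $\|\nu P^t-\mu\|_2\le e^{-ct}\|\nu-\mu\|_2$.

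Let $q_t(A)=\mathcal E_t(1_A)=Q_t(A\times A^c)$, and define

$$k_t(A)=\frac{q_t(A)}{\mu(A)\mu(A^c)},\qquad h_t(A)=\frac{q_t(A)}{\min\{\mu(A),\mu(A^c)\}}. \tag{3}$$

The Cheeger constants at time $t$ are $k_t=\inf_Ak_t(A)$ and $h_t=\inf_Ah_t(A)$. Clearly $h_t\le k_t$. For each $t>0$, let $M_t\in(0,1]$ be any number such that

$$P^t(x,\{x\}^c)\le M_t\quad\text{for }\mu\text{-a.e. }x. \tag{4}$$

Following [16], set

$$k_0=\limsup_{t\to0}\frac{k_t}{\sqrt{M_tt}},\qquad h_0=\limsup_{t\to0}\frac{h_t}{\sqrt{M_tt}}. \tag{5}$$

Finally, $\operatorname{erf}x=\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy$.

### 1.2 Known Results

The limit Cheeger bounds [16, Theorem 2.2] are

$$c\ge\frac{k_0^2}{8},\qquad c\ge\frac{h_0^2}{2}. \tag{6}$$

To evaluate them, one wants to know that

$$k_0=\inf_A\limsup_{t\to0}\frac{k_t(A)}{\sqrt{M_tt}},\qquad h_0=\inf_A\limsup_{t\to0}\frac{h_t(A)}{\sqrt{M_tt}}. \tag{7}$$

These identities are the *$k$-condition* and the *$h$-condition*. In [16] the $h$-condition is verified for one-dimensional examples, and the general problem is left open.

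For finite chains, Montenegro [11] showed that the gap is at least $k^2/4$. The strongest earlier bound for $k_t$ that we know comes from Peyre [14]. He proved the sharp inequality $\rho\le\tau(1-\log\tau)$, where $\rho$ is the maximal correlation of two $\sigma$-fields and $\tau$ is the maximal correlation of their events. For the stationary pair $(X_0,X_t)$ we have $\rho=e^{-ct}$. Since $P^t$ is positive semidefinite, the Cauchy–Schwarz inequality gives $\tau=1-k_t$. Hence

$$e^{-ct}\le(1-k_t)\bigl(1-\log(1-k_t)\bigr), \tag{8}$$

which yields $c\ge\frac12\limsup_{t\to0}k_t^2/t$. We replace (8) by the optimal inequality for semigroups.

Ledoux [8], De Ponti and Mondino [5], and Alonso-Ruiz et al. [1] use the heat flow out of a set to prove inequalities of Buser type. These go in the opposite direction and need curvature or gradient hypotheses. For a fixed set in $\mathbb R^n$, the small-time heat flow is known to recover the perimeter; see Miranda et al. [10]. The difficulty in (7) is that the set may depend on $t$. For lazy regular graphs, Kwok and Lau [6] showed that $n$ steps increase a small expansion by a factor of order at least $\sqrt n$. Inequality (14) below is a continuous-time relative of their result, with an exact constant.

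Several of our tools are classical. Representing distances on the line by Fourier integrals goes back to von Neumann and Schoenberg [12]. Jensen's inequality for spectral measures is applied to escape probabilities by O'Donnell and Witmer [13]. Lemma 3.3 follows the rearrangement method of Talenti [15] and Bandle [2], whose discrete counterpart is due to Lovász and Simonovits [9].

## 2 Cheeger's Inequality at a Fixed Time

**Theorem 2.1.** *For every $t>0$,*

$$1-e^{-ct}\le k_t\le\operatorname{erf}\sqrt{ct}. \tag{9}$$

*More precisely, if $f$ is bounded, real and nonconstant with $\mathcal E(f)<\infty$, then*

$$\inf_r k_t(\{f>r\})\le\operatorname{erf}\sqrt{t\,\mathcal E(f)/\operatorname{Var}f},$$

*where $r$ runs over the levels with $0<\mu(f>r)<1$.*

The lower bound in (9) is the usual easy one, and it is an equality for two-state chains. The upper bound is an equality at all times in Example 4.2.

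For a bounded real nonconstant $f$, we write

$$A_r=\{f>r\},\qquad F(r)=\mu(f\le r),\qquad r_-=\operatorname{ess\,inf}f,\qquad r_+=\operatorname{ess\,sup}f.$$

We may assume that $r_-\le f\le r_+$ everywhere. Note that $0<F<1$ on $(r_-,r_+)$. For $r\in(r_-,r_+]$, define

$$U(r)=\int_{r_-}^rF(s)\,ds,\qquad w(r)=\frac{U(r)}{F(r)}.$$

Then $U>0$ and $0<w(r)\le r-r_-$. For $u\in\mathbb R$, let

$$\psi_u(r)=\int_{r_-}^rU(s)^{iu}\,ds,\qquad g_u=\psi_u(f)=\int_{r_-}^{r_+}U(s)^{iu}\,1_{A_s}\,ds .$$

The phase $\log U$ is chosen so that the variance of $g_u$ does not depend on the shape of the law of $f$.

**Lemma 2.2.** *For all $u\in\mathbb R$ and $t>0$:*

*(a) $\mathcal E(g_u)\le\mathcal E(f)$.*

*(b) $\operatorname{Var}g_u=\dfrac{\operatorname{Var}f}{1+u^2}$, and $\operatorname{Var}f=2\displaystyle\int_{r_-}^{r_+}wF(1-F)\,dr$.*

*(c) $\displaystyle\int_{\mathbb R}\mathcal E_t(g_u)\,du=2\pi\int_{r_-}^{r_+}w(r)\,q_t(A_r)\,dr$.*

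**Proof.** (a) The function $\psi_u$ is $1$-Lipschitz.

(b) For $s\le r$, the covariance of $1_{A_s}$ and $1_{A_r}$ is $F(s)(1-F(r))$. Since $U'=F$ a.e.,

$$\int_{r_-}^rF(s)U(s)^{iu}\,ds=\frac{U(r)^{1+iu}}{1+iu}.$$

Therefore

$$\begin{aligned}
\operatorname{Var}g_u&=2\operatorname{Re}\int_{r_-}^{r_+}(1-F(r))\,U(r)^{-iu}\int_{r_-}^rF(s)U(s)^{iu}\,ds\,dr\\
&=\frac{2}{1+u^2}\int_{r_-}^{r_+}U(r)(1-F(r))\,dr.
\end{aligned}$$

Both claims follow, because $g_0=f-r_-$ and $U=wF$.

(c) The map $\theta=\log U(s)$ is increasing and locally bi-Lipschitz on $(r_-,r_+]$, and $ds=w\,d\theta$. For $r_-\le r_1<r_2\le r_+$, with $\theta(r_-)=-\infty$,

$$\psi_u(r_2)-\psi_u(r_1)=\int_{\theta(r_1)}^{\theta(r_2)}e^{iu\theta}\,w(s(\theta))\,d\theta .$$

The function $w(s(\theta))$ is bounded and integrable over this range. By Plancherel's theorem,

$$\int_{\mathbb R}|\psi_u(r_2)-\psi_u(r_1)|^2\,du=2\pi\int_{\theta(r_1)}^{\theta(r_2)}w^2\,d\theta=2\pi\int_{r_1}^{r_2}w(s)\,ds.$$

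Hence, for all $x,y\in S$,

$$\int_{\mathbb R}|g_u(x)-g_u(y)|^2\,du=2\pi\int_{r_-}^{r_+}w(r)\,|1_{A_r}(x)-1_{A_r}(y)|^2\,dr .$$

Integrate against $\frac12Q_t$ and use (1). Q.E.D.

**Proof of Theorem 2.1.** We have $\mathcal E_t(1_A)\ge(1-e^{-ct})\operatorname{Var}1_A$, which is the lower bound.

For the upper bound, let $R=\mathcal E(f)/\operatorname{Var}f$. Apply Jensen's inequality to the concave function $1-e^{-t\lambda}$ and the normalized spectral measure of $g_u-\int g_u\,d\mu$. With Lemma 2.2(a) and (b), this gives

$$\mathcal E_t(g_u)\le\operatorname{Var}g_u\Bigl(1-e^{-t\mathcal E(g_u)/\operatorname{Var}g_u}\Bigr)\le\operatorname{Var}f\cdot\frac{1-e^{-tR(1+u^2)}}{1+u^2}. \tag{10}$$

For $z\ge0$,

$$\frac1\pi\int_{\mathbb R}\frac{1-e^{-z(1+u^2)}}{1+u^2}\,du=\operatorname{erf}\sqrt z. \tag{11}$$

Indeed, both sides are continuous, vanish at $0$, and have derivative $e^{-z}/\sqrt{\pi z}$ for $z>0$. Integrating (10) over $u$ and using Lemma 2.2(b) and (c), we obtain

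$$\int_{r_-}^{r_+}w(r)\,q_t(A_r)\,dr\le\operatorname{erf}\sqrt{tR}\,\int_{r_-}^{r_+}w(r)\,\mu(A_r)\mu(A_r^c)\,dr .$$

The integral on the right is positive and finite, so $\inf_rk_t(A_r)\le\operatorname{erf}\sqrt{tR}$. Taking the infimum over $f$ in (2) gives (9). Q.E.D.

**Corollary 2.3.** *The spectral gap satisfies*

$$c=\sup_{t>0}\frac{(\operatorname{erf}^{-1}k_t)^2}{t}=\lim_{t\to\infty}\frac{(\operatorname{erf}^{-1}k_t)^2}{t}. \tag{12}$$

**Proof.** Put $x_t=\operatorname{erf}^{-1}k_t$. By (9), $x_t^2\le ct$ and $1-\operatorname{erf}x_t\le e^{-ct}$. If $c=0$, we are done. If $c>0$, then $x_t\to\infty$. Since $-\log(1-\operatorname{erf}x)\sim x^2$ as $x\to\infty$, we get $\liminf_{t\to\infty}x_t^2/t\ge c$. Q.E.D.

**Remark.** Theorem 2.1 improves the order of (8) when correlations are weak. As $\tau=1-k_t\to0$, it gives $\rho\le(1+o(1))\,\tau\sqrt{\pi\log(1/\tau)}$, whereas the right side of (8) is of order $\tau\log(1/\tau)$.

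## 3 From a Fixed Time to the Limit

We first study the normalization by $\sqrt t$, and bring in $M_t$ in Section 3.3.

**Theorem 3.1.** *The limits $k_*=\lim_{t\to0}k_t/\sqrt t$ and $h_*=\lim_{t\to0}h_t/\sqrt t$ exist and are finite, and*

$$k_*=\inf_A\limsup_{t\to0}\frac{k_t(A)}{\sqrt t},\qquad h_*=\inf_A\limsup_{t\to0}\frac{h_t(A)}{\sqrt t}. \tag{13}$$

*Moreover, for every $t>0$,*

$$k_t\ge\operatorname{erf}\Bigl(\tfrac12k_*\sqrt{\pi t}\Bigr). \tag{14}$$

To treat both constants together, let $N(v)$ be either $v(1-v)$ or $\min\{v,1-v\}$. Put $\varphi_t(A)=q_t(A)/N(\mu(A))$ and $\varphi_t=\inf_A\varphi_t(A)$. Thus $\varphi$ stands for $k$ or $h$.

### 3.1 Level Sets and a Comparison Principle

We measure the boundary of a set by an averaged flow,

$$\bar q(A)=\limsup_{s\to0}\frac{2}{\sqrt{\pi s}}\int_0^\infty e^{-\tau}q_{s\tau}(A)\,d\tau .$$

The factor is chosen so that $\bar q(A)=b$ when $q_t(A)\sim b\sqrt t$. For a bounded real $f\in\operatorname{Dom}(L)$, keep the notation $A_r$ and $F$, and put

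$$m(r)=\langle Lf,1_{A_r}\rangle .$$

The function $m$ is bounded, and it is continuous wherever $F$ is. For real $g\in L^2(\mu)$,

$$\langle Lf,g\rangle=\lim_{t\to0}\frac1{2t}\iint(f(x)-f(y))(g(x)-g(y))\,dQ_t. \tag{15}$$

So $\langle Lf,g\rangle\ge0$ whenever $g$ is a nondecreasing function of $f$. In particular $m\ge0$.

**Lemma 3.2.** *Let $f\in\operatorname{Dom}(L)$ be bounded and real.*

*(a) If $\eta:\mathbb R\to\mathbb R$ is Lipschitz, then $\mathcal E(\eta(f))\le\int\eta'(r)^2m(r)\,dr$.*

*(b) If $F$ is differentiable at $r$, then $\bar q(A_r)\le\sqrt{m(r)F'(r)/\pi}$.*

**Proof.** (a) Let $\zeta$ be a primitive of $\eta'^2$. By the Cauchy–Schwarz inequality,

$$(\eta(a)-\eta(b))^2\le(a-b)(\zeta(a)-\zeta(b)).$$

So (1) and (15) give $\mathcal E(\eta(f))\le\langle Lf,\zeta(f)\rangle$. Up to an additive constant, $\zeta(f)=\int_{r_-}^{r_+}\eta'(r)^21_{A_r}\,dr$. Since $\langle Lf,\mathbf 1\rangle=0$, the claim follows.

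(b) For $x\ge0$ and $y,z\in\mathbb C$ we have $\frac{x}{1+x}|z|^2\le|z-y|^2+x|y|^2$. By the spectral theorem, every $g\in L^2(\mu)$ therefore satisfies

$$\int_0^\infty e^{-\tau}q_{s\tau}(A_r)\,d\tau=\Bigl\langle1_{A_r},\frac{sL}{1+sL}1_{A_r}\Bigr\rangle\le\|1_{A_r}-g\|_2^2+s\,\mathcal E(g). \tag{16}$$

Take $g=\eta((f-r)/\ell)$, where $\ell>0$ and $\eta(z)=\frac12\int_{-\infty}^ze^{-|y|}dy$. Then $|1_{A_r}-g|=\frac12e^{-|f-r|/\ell}$.

The quantity $\mu(|f-r|<y)/y$ is bounded for $y>0$ and tends to $2F'(r)$ as $y\to0$. By dominated convergence, as $\ell\to0$,

$$\|1_{A_r}-g\|_2^2=\frac12\int_0^\infty e^{-2z}\mu(|f-r|<\ell z)\,dz=\frac\ell4\bigl(F'(r)+o(1)\bigr).$$

By (a) and the continuity of $m$ at $r$,

$$\mathcal E(g)\le\frac1{4\ell^2}\int e^{-2|y-r|/\ell}m(y)\,dy=\frac{m(r)+o(1)}{4\ell}.$$

Put $\ell=b\sqrt s$ in (16). This gives $\bar q(A_r)\le\bigl(bF'(r)+m(r)/b\bigr)/(2\sqrt\pi)$. Now take the infimum over $b>0$. Q.E.D.

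The next lemma converts a lower bound on $mF'$ into a lower bound on the flow that is uniform over sets.

**Lemma 3.3.** *Let $0\le\alpha<\beta\le1$, $\gamma\ge0$ and $J(v)=(v-\alpha)(\beta-v)/(\beta-\alpha)$. Suppose that every bounded real $f\in\operatorname{Dom}(L)$ satisfies*

$$m(r)F'(r)\ge\gamma^2J(\mu(A_r))^2\quad\text{for a.e. }r\text{ with }\alpha<\mu(A_r)<\beta. \tag{17}$$

*If $a=\mu(A)\in(\alpha,\beta)$, then $q_t(A)\ge J(a)\operatorname{erf}(\gamma\sqrt t/2)$ for all $t>0$.*

**Proof.** We may assume that $\gamma>0$. Let $f_t=P^t1_A$, and let $f_t^*(v)=\inf\{r:\mu(f_t>r)\le v\}$ be its decreasing rearrangement. Put

$$C(t,v)=\int_0^vf_t^*(y)\,dy=\sup\Bigl\{\langle f_t,\chi\rangle:0\le\chi\le1,\ \int\chi\,d\mu=v\Bigr\}.$$

The function $C$ is continuous on $[0,\infty)\times[0,1]$. It satisfies $C(t,v)\le\min\{v,a\}$, and $q_t(A)\ge a-C(t,a)$.

*Step 1. A barrier.* Define

$$z(v)=\log\frac{(v-\alpha)(\beta-a)}{(\beta-v)(a-\alpha)},\qquad Y(t,z)=\frac1\pi\int_{\mathbb R}e^{-\gamma^2t(1+u^2)/4}\,\frac{\cos(uz/2)}{1+u^2}\,du.$$

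Then $|Y|\le1$, $Y(0,z)=e^{-|z|/2}$, and $Y_t=\gamma^2(Y_{zz}-Y/4)$ for $t>0$. By (11), $Y(t,0)=1-\operatorname{erf}(\gamma\sqrt t/2)$.

Let $B_0$ be the affine function with $B_0(\alpha)=\alpha$ and $B_0(\beta)=a$. Put

$$B(t,v)=B_0(v)+\sqrt{J(a)J(v)}\;Y(t,z(v)).$$

This function extends continuously to $[0,\infty)\times[\alpha,\beta]$. Direct substitution shows that $B(t,v)=\min\{v,a\}$ when $t=0$ or $v\in\{\alpha,\beta\}$. In particular $B_0(a)=a-J(a)$.

Since $z'=1/J$ and $2JJ''-J'^2=-1$, we have

$$J^2\,\partial_v^2\bigl(\sqrt J\,Y\bigr)=\sqrt J\,(Y_{zz}-Y/4).$$

Hence

$$B_t=\gamma^2J^2B_{vv}\quad\text{for }t>0,\ \alpha<v<\beta. \tag{18}$$

Also $a-B(t,a)=J(a)\operatorname{erf}(\gamma\sqrt t/2)$. So it suffices to prove that $C\le B$.

Suppose not. Then for some $T,\epsilon>0$, the function $C(s,v)-B(s,v)-\epsilon s$ has a positive maximum on $[0,T]\times[\alpha,\beta]$, say at $(t,v_0)$. Necessarily $t>0$ and $\alpha<v_0<\beta$. Write $f=f_t$, which is bounded and lies in $\operatorname{Dom}(L)$.

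*Step 2. The time derivative.* For $0<v<1$, let

$$\chi_v=1_{\{f>f^*(v)\}}+\theta_v1_{\{f=f^*(v)\}},$$

with $\theta_v\in[0,1]$ chosen so that $\int\chi_v\,d\mu=v$. Then $C(t,v)=\langle f,\chi_v\rangle$. The functions $\chi_v$ increase with $v$, so $\|\chi_v-\chi_{v'}\|_2^2\le|v-v'|$. It follows that $G(v)=\langle Lf,\chi_v\rangle$ is continuous. It is nonnegative by (15), and $G(\mu(A_r))=m(r)$ whenever $0<\mu(A_r)<1$.

On $[0,t]$, the function $s\mapsto\langle f_s,\chi_{v_0}\rangle-B(s,v_0)-\epsilon s$ is largest at $s=t$. Its derivative there is therefore nonnegative, which means that

$$B_t(t,v_0)\le-G(v_0)-\epsilon. \tag{19}$$

*Step 3. The space derivative.* Let $Z$ be a $C^2$ function on $(\alpha,\beta)$ with $Z''=G/(\gamma^2J^2)$. Take $\alpha<v_1<v_2<\beta$.

For $f^*(v_2)<r<f^*(v_1)$, we have $\mu(A_r)\in[v_1,v_2]$. On this interval the function $r\mapsto-Z'(\mu(A_r))$ is nondecreasing. By (17), its derivative is a.e. equal to

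$$\frac{m(r)F'(r)}{\gamma^2J(\mu(A_r))^2}\ge1 .$$

The increment of a monotone function is at least the integral of its derivative. Hence

$$f^*(v_1)-f^*(v_2)\le Z'(v_2)-Z'(v_1).$$

Thus $C(t,\cdot)+Z$ is convex on $(\alpha,\beta)$. After a constant is added, the $C^2$ function $B(t,\cdot)+Z$ lies above this convex function and touches it at $v_0$. So $B_{vv}(t,v_0)+Z''(v_0)\ge0$. By (18), $B_t(t,v_0)\ge-G(v_0)$, contradicting (19). Q.E.D.

**Corollary 3.4.** *Let $\kappa\in[0,\infty)$. Suppose that every bounded real $f\in\operatorname{Dom}(L)$ satisfies*

$$m(r)F'(r)\ge\pi\kappa^2N(\mu(A_r))^2\quad\text{for a.e. }r. \tag{20}$$

*Then $\liminf_{t\to0}\varphi_t/\sqrt t\ge\kappa$. If $N(v)=v(1-v)$, then also $k_t\ge\operatorname{erf}(\kappa\sqrt{\pi t}/2)$ for all $t>0$.*

**Proof.** If $N(v)=v(1-v)$, apply Lemma 3.3 with $\alpha=0$, $\beta=1$ and $\gamma=\kappa\sqrt\pi$. Both claims follow, since $\operatorname{erf}x\sim2x/\sqrt\pi$ as $x\to0$.

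Now let $N(v)=\min\{v,1-v\}$. Since $q_t(A)=q_t(A^c)$, we may assume that $a=\mu(A)\le1/2$. Fix $\epsilon\in(0,1)$, and take $\alpha=(1-\epsilon)a$ and $\beta=(1+\epsilon)a$. On $[\alpha,\beta]$ we have $N\ge(1-\epsilon)a$ and $J\le J(a)=\epsilon a/2$. So (17) holds with $\gamma=2\kappa\sqrt\pi(1-\epsilon)/\epsilon$, and Lemma 3.3 gives

$$h_t(A)\ge\frac\epsilon2\operatorname{erf}\Bigl(\frac{1-\epsilon}{\epsilon}\,\kappa\sqrt{\pi t}\Bigr).$$

The right side does not depend on $A$. Hence $\liminf_{t\to0}h_t/\sqrt t\ge(1-\epsilon)\kappa$, and we let $\epsilon\to0$. Q.E.D.

### 3.2 Interchanging the Limit and the Infimum

**Proof of Theorem 3.1.** Define

$$\kappa=\inf_A\frac{\bar q(A)}{N(\mu(A))}. \tag{21}$$

Applying Lemma 3.2(b) to any bounded real nonconstant $f\in\operatorname{Dom}(L)$ shows that $\kappa<\infty$. The same lemma shows that (20) holds with this $\kappa$. Put

$$\Lambda(A)=\limsup_{t\to0}\frac{\varphi_t(A)}{\sqrt t},\qquad\Lambda=\inf_A\Lambda(A).$$

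By Corollary 3.4,

$$\kappa\le\liminf_{t\to0}\frac{\varphi_t}{\sqrt t}\le\limsup_{t\to0}\frac{\varphi_t}{\sqrt t}\le\Lambda. \tag{22}$$

It remains to prove that $\Lambda\le\kappa$. Given $\delta>0$, choose $A$ with $\bar q(A)\le(\kappa+\delta)N(\mu(A))$. Choose $s_n\to0$ with $\varphi_{s_n}(A)/\sqrt{s_n}\to\Lambda(A)$.

By (22), for each $\tau>0$,

$$\liminf_{n\to\infty}\frac{\varphi_{s_n\tau}(A)}{\sqrt{s_n}}\ge\kappa\sqrt\tau .$$

For $\tau\ge1$, this lower limit is also at least $\Lambda$, because $q_t(A)$ is nondecreasing in $t$. Fatou's lemma and the identity $\int_0^\infty e^{-\tau}\sqrt\tau\,d\tau=\sqrt\pi/2$ now give

$$\frac{\sqrt\pi}{2}(\kappa+\delta)\ge\frac{\sqrt\pi}{2}\kappa+\int_1^\infty e^{-\tau}\bigl(\Lambda-\kappa\sqrt\tau\bigr)_+\,d\tau .$$

Since $\delta$ is arbitrary, the last integral vanishes. This forces $\Lambda\le\kappa$.

All the terms in (22) are therefore equal. This proves the existence of the limits and (13), and it identifies the limit with (21). Inequality (14) follows from Corollary 3.4. Q.E.D.

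### 3.3 Limit Cheeger Bounds

We now take account of $M_t$. The following lemma shows that it plays no role when $L$ is unbounded.

**Lemma 3.5.** *(a) For all $t>0$, $\|I-P^t\|\le2M_t$. In particular, if $L$ is unbounded, then $M_t\ge1/2$ for all $t>0$.*

*(b) If $M_{t_0}<1$ for some $t_0>0$, then $k_*=h_*=0$.*

**Proof.** (a) By (1), (4) and the symmetry of $Q_t$,

$$\mathcal E_t(g)\le\iint_{g(x)\ne g(y)}\bigl(|g(x)|^2+|g(y)|^2\bigr)\,dQ_t\le2M_t\|g\|_2^2.$$

If $L$ is unbounded, then $\|I-e^{-tL}\|=1$.

(b) Let $\delta=1-M_{t_0}$. For $0<s\le t_0$ and measurable sets $A$ and $B$,

$$\langle1_A,P^s1_B\rangle\ge\langle1_{A\cap B},P^s1_{A\cap B}\rangle\ge\langle1_{A\cap B},P^{t_0}1_{A\cap B}\rangle\ge\delta\,\mu(A\cap B).$$

Hence $P^sg\ge\delta g$ a.e. for every nonnegative $g\in L^2(\mu)$. For $0<t<t_0$, it follows that

$$P^{t_0}1_B=P^{t_0-t}P^t1_B\ge\delta P^t1_B.$$

So $Q_t\le\delta^{-1}Q_{t_0}$ on rectangles. By the monotone class theorem, this holds on the whole product $\sigma$-field.

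Fix a bounded real nonconstant $f$ with $\mathcal E(f)<\infty$, and let $D(x,y)=|f(x)-f(y)|$. Then $\int D^2\,dQ_t\le2t\mathcal E(f)$. For $\epsilon>0$ and $t<t_0$,

$$Q_t(D>0)\le\delta^{-1}Q_{t_0}(0<D\le\epsilon)+\frac{2t\mathcal E(f)}{\epsilon^2}.$$

Letting $t\to0$ and then $\epsilon\to0$, we find that $Q_t(D>0)\to0$. By the Cauchy–Schwarz inequality,

$$k_t\int F(1-F)\,dr\le\int q_t(A_r)\,dr=\frac12\int D\,dQ_t\le\frac12\sqrt{2t\,\mathcal E(f)\,Q_t(D>0)}=o(\sqrt t).$$

Thus $k_*=0$, and $h_*\le k_*$. Q.E.D.

**Theorem 3.6.** *We always have $c\ge\frac\pi4k_*^2\ge\frac\pi4h_*^2$. If $L$ is unbounded, then $k_0=k_*$ and $h_0=h_*$ for every choice of $M_t\in(0,1]$ satisfying (4), and so*

$$c\ge\frac\pi4k_0^2\ge\frac\pi4h_0^2. \tag{23}$$

**Proof.** By Theorem 2.1, $h_t\le k_t\le\operatorname{erf}\sqrt{ct}\le2\sqrt{ct/\pi}$. This gives the first claim.

Let $L$ be unbounded. If $M_t=1$ for all $t$, then $k_0=k_*$ and $h_0=h_*$ by definition. Otherwise, Lemma 3.5 gives $k_*=h_*=0$ and $M_t\ge1/2$, so $k_0=h_0=0$. Q.E.D.

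**Remarks.** 1. The hypothesis on $L$ cannot be dropped from (23). For the two-state chain that flips at rate $1$, we have $c=2$ and $k_t=1-e^{-2t}$. Taking $M_t=(1-e^{-2t})/2$ gives $k_0^2=4$.

2. The constants $K_t$ in the limit path bound [16, Theorem 2.1(b)] satisfy $k_t\ge1/K_t$. So the factor $1/8$ in that bound also becomes $\pi/4$ when $L$ is unbounded.

**Theorem 3.7.** *The $k$-condition and the $h$-condition (7) hold for every reversible Markov process with a strongly continuous semigroup, and every choice of $M_t\in(0,1]$ satisfying (4).*

**Proof.** Suppose first that $L$ is unbounded. If $M_t=1$ for all $t$, then (7) is (13). Otherwise $M_t\ge1/2$ and $k_*=h_*=0$, so (13) shows that all terms in (7) vanish.

Now let $L$ be bounded. The case $L=0$ is trivial. If $L\neq0$, then Lemma 3.5(a) gives $2M_t\ge1-e^{-t\|L\|}$, so $\omega=\limsup_{t\to0}\sqrt{t/M_t}$ is finite. By the spectral theorem,

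$$|q_t(A)-t\,\mathcal E(1_A)|\le\tfrac12t^2\|L\|^2\,\mu(A)\mu(A^c).$$

Hence $\varphi_t(A)/t\to\mathcal E(1_A)/N(\mu(A))$ uniformly in $A$. Both sides of the corresponding identity in (7) therefore equal $\omega\inf_A\mathcal E(1_A)/N(\mu(A))$. Q.E.D.

## 4 Diffusions

### 4.1 Diffusions on a Riemannian Manifold

Let $S$ be a connected Riemannian manifold of positive dimension, not necessarily compact or complete. Let $\mu$ be a probability measure with a positive continuous density. Consider the diffusion whose Dirichlet form is the closure of

$$\mathcal E(g)=\frac{\sigma^2}{2}\int|\nabla g|^2\,d\mu$$

on bounded Lipschitz functions, where $\sigma>0$. On a bounded convex domain in $\mathbb R^n$, this is a diffusion with reflecting boundary. The generator is unbounded, so Theorem 3.6 applies. Define

$$\mu^+(A)=\liminf_{\ell\to0}\frac{\mu(\operatorname{dist}(\cdot,A)<\ell)-\mu(A)}{\ell},\qquad\varphi_{\rm geo}=\inf_A\frac{\mu^+(A)}{N(\mu(A))}.$$

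The two choices of $N$ give the isoperimetric constants $k_{\rm geo}$ and $h_{\rm geo}$.

**Proposition 4.1.** *(a) Suppose that $b\ge0$ and that all bounded Lipschitz $g$ satisfy*

$$\int|\nabla g|\,d\mu\ge b\int_{\mathbb R}N(\mu(g>r))\,dr. \tag{24}$$

*Then $\varphi_0\ge\sigma b/\sqrt{2\pi}$.*

*(b) We have $k_0=\sigma k_{\rm geo}/\sqrt{2\pi}$ and $h_0=\sigma h_{\rm geo}/\sqrt{2\pi}$.*

**Proof.** (a) The right side of (24) is continuous in $g\in L^1(\mu)$, because $N$ is $1$-Lipschitz. So (24) extends to the domain of $\mathcal E$.

Let $f\in\operatorname{Dom}(L)$ be bounded and real, and take $g=\min\{\max\{f,r\},r+\ell\}$. Its gradient vanishes a.e. outside $\{r<f<r+\ell\}$. By the Cauchy–Schwarz inequality and Lemma 3.2(a),

$$b\int_r^{r+\ell}N(\mu(A_s))\,ds\le\Bigl(\frac2{\sigma^2}\int_r^{r+\ell}m(s)\,ds\Bigr)^{1/2}\bigl(F(r+\ell)-F(r)\bigr)^{1/2}.$$

Divide by $\ell$, and let $\ell\to0$ at a point where $F$ is differentiable. This gives (20) with $\kappa=\sigma b/\sqrt{2\pi}$. Apply Corollary 3.4.

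(b) The co-area inequality of Bobkov and Houdré [3] states that $\int|\nabla g|\,d\mu\ge\int\mu^+(\{g>r\})\,dr$ for bounded Lipschitz $g$. So (24) holds with $b=\varphi_{\rm geo}$, and (a) gives the lower bounds.

For the upper bounds, take $A$ with $\mu^+(A)<\infty$, and let $f=\min\{\operatorname{dist}(\cdot,A),1\}$. Then $F(r)\to\mu(A)$ as $r\downarrow0$, and

$$\int_0^\ell F'(r)\,dr\le\mu(f<\ell)-\mu(A).$$

Hence there are positive $r_n\to0$ at which $F$ is differentiable and $\limsup_nF'(r_n)\le\mu^+(A)$.

Since $|\nabla f|\le1$, the test function $g$ used in (16) satisfies

$$\mathcal E(g)\le\frac{\sigma^2}{2\ell^2}\|1_{A_r}-g\|_2^2.$$

The proof of Lemma 3.2(b) therefore applies with $\sigma^2F'(r)/2$ in place of $m(r)$. It gives $\bar q(A_{r_n})\le\sigma F'(r_n)/\sqrt{2\pi}$. Since $\varphi_0$ equals the infimum (21), letting $n\to\infty$ yields

$$\varphi_0\le\frac{\sigma}{\sqrt{2\pi}}\,\frac{\mu^+(A)}{N(\mu(A))}.$$

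Take the infimum over $A$. Q.E.D.

**Remark.** For these diffusions, (23) reads $c\ge\sigma^2k_{\rm geo}^2/8\ge\sigma^2h_{\rm geo}^2/8$. The last bound is Cheeger's classical inequality with its correct constant. The two bounds in (6) lose factors of $2\pi$ and $\pi/2$ respectively.

On a circle of length $d$, we have $k_{\rm geo}=8/d$ and obtain $c\ge8\sigma^2/d^2$, in place of $4\sigma^2/(\pi d^2)$ in [16]. On an interval of length $d$, we have $k_{\rm geo}=4/d$ and obtain $c\ge2\sigma^2/d^2$, in place of the limit Cheeger bound $\sigma^2/(\pi d^2)$. The exact gaps in both examples are classical.

### 4.2 Optimality of the Bounds

Take $S=\mathbb R$ and $\sigma^2=2$. Let $\mu$ have density $p$ and distribution function $\Phi$. In both examples below, $p$ is even and comparable to $e^{-|x|}$.

For $0<\theta<1/2$, the function $f(x)=\sinh(\theta x)$ has mean zero, belongs to the domain of $\mathcal E$, and satisfies $\mathcal E(f)=\theta^2(1+\operatorname{Var}f)$. Since $\operatorname{Var}f\to\infty$ as $\theta\uparrow1/2$, in both examples

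$$c\le\tfrac14. \tag{25}$$

**Example 4.2.** Let $p(x)=1/(4\cosh^2(x/2))$ be the logistic density. The process solves $dX_t=-\tanh(X_t/2)\,dt+\sqrt2\,dW_t$. Here $p=\Phi(1-\Phi)$, so for bounded Lipschitz $g$,

$$\int\mu(g>r)\,\mu(g\le r)\,dr=\frac12\iint|g(x)-g(y)|\,\mu(dx)\mu(dy)\le\int|g'|\,\Phi(1-\Phi)\,dx=\int|g'|\,d\mu .$$

Proposition 4.1(a) gives $k_0\ge1/\sqrt\pi$. With (23) and (25), we get

$$c=\frac14=\frac\pi4k_0^2.$$

By (14) and (9), it follows that

$$k_t=\operatorname{erf}(\sqrt t/2)=\operatorname{erf}\sqrt{ct}\qquad\text{for all }t>0.$$

A linear change of time produces any prescribed $c>0$. Hence (14), the upper bound in (9), and the bound on $k_0$ in (23) are all optimal.

**Example 4.3.** Let $p(x)=\frac12e^{-|x|}$. Here $p=\min\{\Phi,1-\Phi\}$, so for bounded Lipschitz $g$,

$$\int\min\{\mu(g>r),\mu(g\le r)\}\,dr\le\int|g-g(0)|\,d\mu\le\int|g'|\min\{\Phi,1-\Phi\}\,dx=\int|g'|\,d\mu .$$

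Proposition 4.1(a) gives $h_0\ge1/\sqrt\pi$. By (23) and (25), $c=\frac14=\frac\pi4h_0^2$. So the constant $\pi/4$ is optimal for $h_0$ as well.

## 5 Conclusion and Future Research

For a reversible process with a strongly continuous semigroup, Theorems 2.1 and 3.1 combine to give

$$\frac\pi4k_*^2\le\frac{(\operatorname{erf}^{-1}k_t)^2}{t}\le c\qquad\text{for all }t>0.$$

The middle term tends to the left side as $t\to0$ and to the right side as $t\to\infty$. For an unbounded generator, the optimal limit Cheeger bound is thus the comparison between the two ends of this family.

We do not know whether the middle term is always nondecreasing in $t$. We have also not determined the best bound on $h_t$ at a fixed time: $h_t\le\operatorname{erf}\sqrt{ct}$ always holds, but we have shown it to be sharp only as $t\to0$. Finally, the proofs rely on the spectral theorem, and it would be interesting to find analogues for non-reversible processes.
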